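# PAC-Bayes Bounds Below the Fractional Chromatic Number: The Hall Ratio and the Exact Large-Sample Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chromatic PAC-Bayes bound of Ralaivola, Szafranski and Stempfel extends the PAC-Bayes-kl inequality to dependent data at the price of a factor $\chi^*$, the fractional chromatic number of the dependency graph. We study how far this factor can be lowered. Under the same hypothesis, and with no larger logarithmic term, we replace it by the least of three numbers: $\chi^*$ itself, $O(\rho\ln 2\rho)$ where $\rho$ is the Hall ratio, and a semidefinite relaxation of $\chi^*$ plus a term that vanishes for large samples. On every graph, a coefficient valid at all risk and confidence levels must be at least $\rho$. Under the usual local dependence condition, we also find the exact large-sample coefficient for every sequence of graphs of bounded degree. The corresponding finite-sample bound has a second-order term linear in the degree, which is optimal up to a logarithm. The exact coefficient is $2$ instead of $5/2$ for disjoint pentagons, $O(\sqrt\Delta)$ instead of $\Omega(\Delta/\ln\Delta)$ for random $\Delta$-regular graphs, and $O(\ln\chi^*)$ for disjoint Hadamard graphs.

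## 1 Introduction

### 1.1 Background

PAC-Bayes bounds (McAllester, 1999; Seeger, 2002) control the risk of a randomized classifier through its empirical risk and its divergence from a prior. Ralaivola, Szafranski and Stempfel (2010) extended them to samples whose dependencies are described by a graph. They cover the graph by independent sets, apply the IID argument on each set, and average. The resulting bound treats $m$ dependent examples as $m/\chi^*$ independent ones.

The number $m/\chi^*$ never exceeds the size of the largest independent set. It is natural to ask whether this limit belongs to the problem or only to the proof.

### 1.2 Contribution

We give two answers, one for each of two regimes.

Suppose first that the coefficient must depend on the graph alone and work at all risk and confidence levels. We show that the best coefficient then lies between $\rho$ and $O(\rho\ln 2\rho)$, where $\rho$ is the Hall ratio. The Hall ratio is at most $\chi^*$, and it can stay bounded while $\chi^*$ tends to infinity.

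Suppose next that the sample is large compared with the complexity of the posterior and the degree of the graph. Much smaller coefficients then become valid. Under local dependence, the optimal one is exactly the largest factor $\tau$ by which the graph can inflate the variance of an empirical error. Under the weaker hypothesis of the chromatic bound, we obtain a coefficient $\theta$ that is computable by semidefinite programming and optimal up to a factor $\pi/2$. The effective sample size can then be far larger than any independent subsample.

The main difficulty is that PAC-Bayes bounds require exponential moments, which a variance estimate does not provide. Indeed, the chromatic bound with $\tau$ or $\theta$ simply substituted for $\chi^*$ is false.

### 1.3 Related Results

The covering method goes back to Hoeffding (1963) and Janson (2004). It underlies the Rademacher bounds of Usunier et al. (2006), the Hölder inequalities of Pelekis et al. (2015), and the graph-mixing PAC-Bayes bounds of Abélès et al. (2024). Zhang et al. (2019) and Zhang (2022) use forests in place of independent sets; see Zhang and Amini (2024) for a survey. For a given dependency graph, the effective sample size in these results is at most of the order of the independence number.

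Sharper inequalities are known under stronger assumptions. Gavinsky et al. (2015) and Saks et al. (2026) treat functions of underlying variables that are independent or have limited independence. When any two non-adjacent *sets* of examples are independent, cumulant estimates give moderate deviations with the true variance (Döring and Eichelsbacher, 2013; Féray et al., 2016). In that case the leading term of our Theorem 3 could be deduced from them, with an error driven by a third-cumulant estimate quadratic in the degree. They do not apply under our hypotheses, where the true variance does not control the tails (Remark 1).

We use several established tools.

- The parameter $\theta$ is an averaged form of the number of Lovász (1979). Its comparison with $\tau$ is the Gaussian rounding argument of Nesterov (1998).
- The recursion for the independence polynomial, and the construction of distributions by inclusion-exclusion, come from work on the local lemma (Shearer, 1985; Scott and Sokal, 2005).
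- Bounding tails through product moments follows Schmidt et al. (1995) and Impagliazzo and Kabanets (2010).
- Differential inequalities for moment generating functions are familiar from Stein's method (Chatterjee, 2007; Raič, 2007). The variables $W_i$ of Section 3.5 resemble the interaction screening scores of Vuffray et al. (2016).
- Optimizing a PAC-Bayes-Bernstein bound over a grid is standard (Seldin et al., 2012).
- The example in Theorem 4(c) is of the low-rank type studied by Haemers (1979) and Peeters (1996).

### 1.4 Organization of the Paper

Section 2 fixes notation and recalls the chromatic bound. Section 3 states and proves the new upper and lower bounds. Section 4 evaluates them on specific graphs. Technical lemmas and quoted results are collected in the appendix.

## 2 Chromatic PAC-Bayes Bound

Let $Z_1,\dots,Z_m$ be identically distributed examples, $\mathcal H$ a family of classifiers, and $r(h,z)\in[0,1]$ a measurable loss, such as the 0-1 loss. For $h\in\mathcal H$ and a distribution $Q$ on $\mathcal H$, write

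$$\hat R(h)=\frac1m\sum_{i=1}^m r(h,Z_i),\qquad R(h)=\mathbb E\hat R(h),\qquad \hat e_Q=\mathbb E_{h\sim Q}\hat R(h),\qquad e_Q=\mathbb E_{h\sim Q}R(h).$$

Put $v_Q=e_Q(1-e_Q)$. We denote the Kullback-Leibler divergence by $\mathrm{KL}$, and its value between Bernoulli laws by $\mathrm{kl}(q\|p)$.

Let $\Gamma$ be a graph on $[m]=\{1,\dots,m\}$. Let $N_i$ consist of $i$ and its neighbors, and let $D=\max_i|N_i|$ be the maximum degree plus one.

**Definition 1 (Dependency Conditions).** The sample satisfies

- **(W)** if, for every independent set $I$ of $\Gamma$, the variables $(Z_i)_{i\in I}$ are mutually independent;
- **(L)** if every $Z_i$ is independent of the vector $(Z_j)_{j\notin N_i}$.

Condition (L) is local dependence, the notion of dependency graph in Janson (2004). It implies (W).

An exact fractional cover is a family of nonempty independent sets $I_j$ with weights $\omega_j>0$ such that $\sum_{j:\,i\in I_j}\omega_j=1$ for every $i$. The least total weight is $\chi^*$. Since $\Gamma$ can be colored with $D$ colors, $\chi^*\le D$. We put $n=m/\chi^*\ge1$.

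**Theorem 1 (Chromatic PAC-Bayes Bound; Ralaivola et al., 2010).** *Assume (W), and let $r$ be the 0-1 loss. For every prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\forall Q,\qquad \mathrm{kl}(\hat e_Q\|e_Q)\le\frac{\chi^*}{m}\left[\mathrm{KL}(Q\|P)+\ln\frac{n+1}{\delta}\right].\tag{1}$$

**Remark 1.** Ralaivola et al. define the graph through pairwise independence, but their proof uses (W), and the graphs in their applications satisfy (L). Pairwise independence is not enough, as an example from Paulin (2012) shows. Take independent uniform signs $\xi,\sigma_1,\dots,\sigma_{m/2}$. The $m$ variables $\sigma_i,\xi\sigma_i$ are pairwise independent and satisfy (L) for a perfect matching. Their sum has variance $m$, but with probability $1/2$ it is a sum of independent terms of total variance $2m$.

From now on we consider posteriors with $\mathrm{KL}(Q\|P)<\infty$, and write

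$$\varepsilon_Q=\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac K\delta\right],\qquad K=\min\{n+1,\,4\sqrt n\}.\tag{2}$$

Thus $\chi^*\varepsilon_Q$ is at most the right-hand side of (1).

## 3 Sub-Chromatic PAC-Bayes Bounds

### 3.1 Hall Ratio, Variance Ratios

A *Bernoulli family* is a vector $(L_1,\dots,L_m)$ of Bernoulli variables with a common mean $p\in(0,1)$. For such a family we always write

$$v=p(1-p),\qquad X_i=L_i-p,\qquad S_A=\sum_{i\in A}X_i,\qquad S=S_{[m]},\qquad F(\lambda)=\ln\mathbb Ee^{\lambda S}.$$

Let $\alpha(A)$ be the size of a largest independent subset of $A\subseteq[m]$.

**Definition 2 (Graph Parameters).**

- The *Hall ratio* is $\rho=\max_{A\ne\emptyset}|A|/\alpha(A)$.
- The *variance ratio* $\tau$ is the supremum of $\operatorname{Var}(S)/(mv)$ over all Bernoulli families satisfying (L).
- The *relaxed variance ratio* $\theta$ is the maximum of $\frac1m\sum_{i,j}C_{ij}$ over positive semidefinite matrices $C$ with $C_{ii}=1$ and $C_{ij}=0$ for $j\notin N_i$.

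The Lovász number of the complement of $\Gamma$ is the largest possible eigenvalue of such a matrix $C$. It is at least $\theta$, with equality for vertex-transitive graphs.

**Lemma 1.** *The number $m\theta$ is the least trace of a symmetric matrix $M\succeq\mathbf 1\mathbf 1^\top$ that vanishes on the edges of $\Gamma$. The diagonal entries $d_i$ of a minimizer satisfy $1\le d_i\le D$. For every Bernoulli family satisfying (W) and every $A\subseteq[m]$,*

$$\operatorname{Var}(S_A)\le v\sum_{i\in A}d_i.\tag{3}$$

*Proof.* The minimization is the semidefinite dual of the program defining $\theta$. Both programs are strictly feasible, at $C=I$ and $M=(m+1)I$. So both optima are attained, they are equal, and optimal solutions satisfy $(M-\mathbf 1\mathbf 1^\top)C=0$. The $i$th diagonal entry of this identity reads $d_i=\sum_jC_{ji}\le D$. Also $d_i\ge1$, since $M\succeq\mathbf 1\mathbf 1^\top$.

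Finally, $S_A^2\le\sum_{i,j\in A}M_{ij}X_iX_j$. Each off-diagonal term has mean zero, because either $M_{ij}=0$ or $X_i$ and $X_j$ are independent. ∎

We fix such a minimizer, so that $\sum_id_i=m\theta$.

**Property 1.** *We have $\rho\le\chi^*$ and $\max\{1,\frac2\pi\theta\}\le\tau\le\theta\le\chi^*$.*

*Proof.* Take an optimal exact fractional cover. Then $|A|=\sum_j\omega_j|I_j\cap A|\le\chi^*\alpha(A)$, so $\rho\le\chi^*$. Write an optimal $C$ as the Gram matrix of unit vectors $c_i$. These are orthonormal on each $I_j$, so

$$\sqrt{m\theta}=\Big|\sum_ic_i\Big|\le\sum_j\omega_j\sqrt{|I_j|}\le\sqrt{\chi^*m}.$$

Independent variables give $\tau\ge1$, and (3) gives $\tau\le\theta$.

Now let $g\sim\mathcal N(0,C)$ and $L_i=\mathbb I\{g_i>0\}$. This family satisfies (L), with $v=1/4$ and covariances $\arcsin(C_{ij})/(2\pi)$. The Taylor coefficients of $\arcsin$ are nonnegative, and entrywise powers of $C$ are positive semidefinite. Hence $\sum_{i,j}\arcsin C_{ij}\ge m\theta$, which gives $\tau\ge2\theta/\pi$. ∎

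### 3.2 Sub-Chromatic PAC-Bayes Bounds

The first result has the same dependence hypothesis as Theorem 1.

**Theorem 2 (Sub-Chromatic PAC-Bayes Bound (I)).** *Assume (W). For every prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $Q$ satisfies*

$$\mathrm{kl}(\hat e_Q\|e_Q)\le\min\left\{\chi^*,\ \ 16\lceil\rho\ln(30\rho)\rceil,\ \ \theta+300D^3\sqrt{\varepsilon_Q/v_Q}\right\}\varepsilon_Q\tag{4}$$

*and*

$$|\hat e_Q-e_Q|\le\sqrt{2\theta v_Q\varepsilon_Q}+151D^{5/2}\varepsilon_Q.\tag{5}$$

*The last entry of the minimum is read as $+\infty$ when $v_Q=0$.*

The proof is in Section 3.4. Local dependence gives the optimal leading constant and a smaller power of the degree.

**Theorem 3 (Sub-Chromatic PAC-Bayes Bound (II)).** *Assume (L). For every prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $Q$ satisfies (4), (5) and*

$$\forall\gamma\in(0,\tfrac12],\qquad|\hat e_Q-e_Q|\le(1+\gamma)\sqrt{2\tau v_Q\varepsilon_Q}+\Big(1+\frac2\gamma\Big)D\,\varepsilon_Q.\tag{6}$$

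*In particular, as $\eta=D^2\varepsilon_Q/v_Q\to0$, with an absolute implied constant,*

$$\mathrm{kl}(\hat e_Q\|e_Q)\le\big(1+O(\eta^{1/4})\big)\,\tau\,\varepsilon_Q.\tag{7}$$

The proof is in Section 3.5. We make three observations.

- *No loss.* The right-hand side of (4) never exceeds that of (1).
- *Large samples.* If the degree is bounded, $e_Q$ stays away from $0$ and $1$, and $\mathrm{KL}(Q\|P)+\ln(1/\delta)=o(m)$, the coefficient is at most $\theta+o(1)$ in (4) and $\tau+o(1)$ in (7).
- *Computation.* Computing $\chi^*$ is NP-hard, whereas $\theta$ is the value of a semidefinite program and may replace $\tau$ in (6). Solving (5) or (6) for $e_Q$ amounts to solving a quadratic inequality.

### 3.3 On the Optimality of the Coefficients

**Theorem 4 (Lower Bounds).** *The following hold with the 0-1 loss, a single classifier (so that $Q=P$), and samples satisfying (L).*

*(a) For every graph and every $\kappa<\rho$, there are a sample and a $\delta$ such that $\mathrm{kl}(\hat e_Q\|e_Q)>\kappa\varepsilon_Q$ with probability greater than $\delta$.*

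*(b) Let $\Gamma_m$ be any graphs with $m\to\infty$ vertices and uniformly bounded degrees, and let $\delta=e^{-\sqrt m}$. There are samples with $\varepsilon_Q/v_Q\to0$ such that, for each $c\in(0,1)$ and all large $m$, we have $\mathrm{kl}(\hat e_Q\|e_Q)>c\,\tau(\Gamma_m)\,\varepsilon_Q$ with probability greater than $\delta$.*

*(c) For every $c>0$, there are graphs with arbitrarily large $D$, samples and values of $\delta$ such that, with probability greater than $\delta$,*

$$|\hat e_Q-e_Q|>c\sqrt{\theta\varepsilon_Q}+\frac{D}{3\ln D}\,\varepsilon_Q.$$

The proof is in Section 3.6. By (a), the second entry of (4) is optimal on every graph, among coefficients depending on the graph alone, up to a factor $O(\ln2\rho)$. By (b), the constant $\tau$ in (7) is exactly optimal for every bounded-degree sequence, and $\theta$ in (4) is optimal up to $\pi/2$. By (c), the factor $D$ in (6) is optimal up to a logarithm.

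### 3.4 Proof of Theorem 2

We prove two moment bounds for Bernoulli families, and then convert them into PAC-Bayes bounds. Replacing $L_i$ by $1-L_i$ preserves (W), (L) and $v$, and changes the sign of $S$. So it suffices to treat upper tails and $\lambda>0$.

Let $\varphi(t)=\ln\mathbb Ee^{tX_1}$. If (W) holds and $A$ can be colored with $k$ colors, Hölder's inequality gives the classical estimate

$$\ln\mathbb E\exp\Big(\sum_{i\in A}t_iX_i\Big)\le\frac1k\sum_{i\in A}\varphi(kt_i).\tag{8}$$

Put $J=\lceil\rho\ln(30\rho)\rceil$. Starting from any $U\subseteq[m]$, remove a largest independent set $J$ times in succession. The number of remaining vertices is at most

$$(1-1/\rho)^J|U|\le|U|/(30\rho).\tag{9}$$

**Lemma 2.** *Every Bernoulli family satisfying (W) has $\mathbb E\exp\big(\frac{m}{16J}\mathrm{kl}(p+S/m\,\|\,p)\big)\le4$.*

*Proof.* We show by induction on $|U|$ that, for nonempty $U$ and $s>0$,

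$$\mathbb P(S_U\ge s)\le2y,\qquad\text{where }x=\frac{s}{p|U|},\quad y=\exp\Big(-\frac{s\ln(1+x)}{8J(1-p)}\Big).\tag{10}$$

We may assume $s\le(1-p)|U|$. By (9), $U$ is the disjoint union of a $J$-colorable set $A$ and a set $B$ with $|B|\le|U|/(30\rho)$.

If $s/2>(1-p)|A|$, then $\mathbb P(S_A\ge s/2)=0$. Otherwise, Chernoff's method applied to (8) gives

$$\mathbb P(S_A\ge s/2)\le\exp\Big(-\frac{|A|}J\,\mathrm{kl}\Big(p+\frac s{2|A|}\,\Big\|\,p\Big)\Big)\le\exp\Big(-\frac{s\ln(1+x/2)}{4J(1-p)}\Big)\le y,$$

where the second step uses Lemma 7 (Appendix). If $B$ is empty, we are done. Otherwise there are two cases.

*Case $x\le1$.* We have $s/(2p|B|)\ge15x$ and $1+15x\ge(1+x)^4$. The induction hypothesis therefore gives $\mathbb P(S_B\ge s/2)\le2y^2$. Since $\min\{1,y+2y^2\}\le2y$, (10) follows.

*Case $x>1$.* Here $p|U|<s\le(1-p)|U|$, so $p<1/2$. Consider

$$Y=\sum_{I\subseteq B\text{ independent}}x^{|I|}\prod_{i\in I}L_i.$$

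By (W), $\mathbb EY\le(1+xp)^{|B|}\le e^{s/(30\rho)}$. If $S_B\ge s/2$, the set $\{i\in B:L_i=1\}$ contains an independent set of size at least $s/(2\rho)$. Summing over its subsets gives $Y\ge(1+x)^{s/(2\rho)}$. By Markov's inequality and $1/30\le(\ln2)/4$,

$$\mathbb P(S_B\ge s/2)\le\exp\Big(-\frac{s\ln(1+x)}{4\rho}\Big)\le y.$$

This proves (10).

Now apply (10) to both tails with $U=[m]$, and use the upper bound in Lemma 7. For $u>0$ we obtain

$$\mathbb P\Big(\frac m{8J}\,\mathrm{kl}(p+S/m\,\|\,p)\ge u\Big)\le4e^{-u}.$$

The expectation in the statement is thus at most $\int_0^\infty\min\{1,4z^{-2}\}\,dz=4$. ∎

The next lemma uses the independence polynomial and the quadratic approximation of its logarithm:

$$\Xi_A(z)=\sum_{I\subseteq A\text{ independent}}\ \prod_{i\in I}z_i,\qquad\Xi=\Xi_{[m]},\qquad q(z)=\sum_iz_i-\frac12\sum_i\sum_{j\in N_i}z_iz_j.$$

Under (W), $\Xi_A(t_1X_1,\dots,t_mX_m)$ has mean one for every $t\in\mathbb R^m$. We choose $t$ at random so that the edge terms of $q$ cancel on average.

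**Lemma 3.** *For every Bernoulli family satisfying (W), and $|\lambda|<1/(150D^{5/2})$,*

$$F(\lambda)\le\frac{\theta mv\lambda^2}{2(1-150D^{5/2}|\lambda|)}.$$

*Proof.* **An inequality for every direction.** Fix $t\in\mathbb R^m$. Put $y_i=t_iX_i$, $w_i=|t_i|^3|X_i|$ and $H=\{i:|t_i|>1/(4D)\}$. Let $z_i=0$ for $i\in H$, and $z_i=y_i$ otherwise. For $i\in H$ and any $j$,

$$|y_i|\le16D^2w_i,\qquad|y_iy_j|\le4Dt_i^2|t_j||X_iX_j|\le4D\big(\tfrac23w_i+\tfrac13w_j\big).$$

Consequently,

$$q(y)-q(z)\le\sum_{i\in H}|y_i|+\sum_{i\in H}\sum_{j\in N_i}|y_iy_j|\le16D^2\sum_{i\in H}w_i+4D^2\sum_iw_i.$$

Lemma 8 (Appendix) gives $\Xi(z)>0$ and $q(z)\le\ln\Xi(z)+12D^2\sum_{i\notin H}w_i$. The set $H$ is deterministic, so $\mathbb E\,\Xi(z)=1$. Hence

$$\mathbb E\exp\Big(q(y)-20D^2\sum_i|t_i|^3|X_i|\Big)\le1.\tag{11}$$

**Averaging the direction.** Let $a\sim\mathcal N(\mathbf 1,M-\mathbf 1\mathbf 1^\top)$ be independent of the family. Then $\mathbb Ea_i=1$, $\mathbb Ea_i^2=d_i$, and $\mathbb Ea_ia_j=0$ on every edge. Moreover,

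$$\mathbb E|a_i|^3\le(\mathbb Ea_i^2\,\mathbb Ea_i^4)^{1/2}\le\sqrt3\,d_i^{3/2}\le\sqrt{3D}\,d_i.$$

Take $t=\mu a$ in (11), with $\mu>0$. Average over $a$, and move this average into the exponent by Jensen's inequality. Since $20\sqrt3<35$,

$$\mathbb E\exp\Big(\mu S-\frac{\mu^2}2\sum_id_iX_i^2-35D^{5/2}\mu^3\sum_id_i|X_i|\Big)\le1.$$

For Bernoulli variables, $X_i^2=v+(1-2p)X_i$ and $|X_i|=2v+(1-2p)X_i$. With $Y=(1-2p)\sum_id_iX_i$ and $b=\mu^2/2+35D^{5/2}\mu^3$, we obtain

$$\ln\mathbb Ee^{\mu S-bY}\le\theta mv\big(\mu^2/2+70D^{5/2}\mu^3\big).\tag{12}$$

**Removing $Y$.** Let $0<\lambda<1/(150D^{5/2})$, $s=\lambda D$ and $\mu=\lambda/(1-s)$. Then $s<1/150$ and $b\le\lambda^2$. We can write

$$\lambda S=(1-s)(\mu S-bY)+s\sum_it_iX_i,\qquad t_i=\frac{(1-s)\,b\,(1-2p)\,d_i}{s}.$$

Here $|t_i|\le\lambda d_i/D\le1/D$. Using (8) with $k=D$, and $\varphi(t)\le vt^2$ for $|t|\le1$, we get

$$\ln\mathbb Ee^{\sum_it_iX_i}\le Dv\sum_it_i^2\le\theta mv\lambda^2.$$

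Hölder's inequality and (12) now give

$$F(\lambda)\le\frac{\theta mv\lambda^2}2\left(\frac1{1-s}+\frac{140D^{5/2}\lambda}{(1-s)^2}+2s\right)\le\frac{\theta mv\lambda^2}2\big(1+150D^{5/2}\lambda\big),$$

which implies the claim. ∎

**Lemma 4.** *Assume (W), and let $F_h(\lambda)=\ln\mathbb E\exp\big(\lambda m(\hat R(h)-R(h))\big)$. There is an event of probability at least $1-\delta$ on which both of the following hold for all $Q$.*

*(i) $\mathrm{kl}(\hat e_Q\|e_Q)\le\min\{\chi^*,16J\}\,\varepsilon_Q$.*

*(ii) $|\hat e_Q-e_Q|\le\sqrt{2av_Q\varepsilon_Q}+(c+D)\varepsilon_Q$ for every pair $a>0$, $c\ge4D$ such that*

$$F_h(\lambda)\le\frac{a\,mR(h)(1-R(h))\lambda^2}{2(1-c|\lambda|)}\qquad\text{for all }h\text{ and }|\lambda|<1/c.\tag{13}$$

*Proof.* **Reduction to Bernoulli families.** Fix $h$, and let $L_i=\mathbb I\{U_i\le r(h,Z_i)\}$, where the $U_i$ are uniform on $[0,1]$, independent of each other and of the sample. This family inherits (W), and also (L) when the sample satisfies it. Its average has conditional mean $\hat R(h)$ given the sample. By Jensen's inequality, bounds on expectations of convex functions of this average transfer to $\hat R(h)$. If $R(h)\in\{0,1\}$, then $\hat R(h)=R(h)$ almost surely and these bounds are trivial.

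**The event.** Write $k_h=\mathrm{kl}(\hat R(h)\|R(h))$. Take an optimal exact fractional cover, and let $\hat R_j(h)$ be the empirical risk on $I_j$. As in Ralaivola et al. (2010), convexity of $\mathrm{kl}$ and of the exponential gives

$$e^{nk_h}\le\sum_j\frac{\omega_j}{\chi^*}\exp\big(|I_j|\,\mathrm{kl}(\hat R_j(h)\|R(h))\big).$$

By Maurer's inequality (Appendix) and concavity, $\mathbb Ee^{nk_h}\le\sum_j\frac{\omega_j}{\chi^*}2\sqrt{|I_j|}\le2\sqrt n$.

If $n<25$, put $Y(h)=e^{nk_h}$. Otherwise let $\Lambda=\{\pm1/(jD):j\in\mathbb N,\ 5\le j\le\sqrt n\}$, and put

$$Y(h)=e^{nk_h}+e^{mk_h/(16J)}+\sum_{\lambda\in\Lambda}e^{\lambda m(\hat R(h)-R(h))-F_h(\lambda)}.$$

In the second case, Lemma 2 gives $\mathbb EY(h)\le2\sqrt n+4+2(\sqrt n-4)=4\sqrt n-4\le n$. In both cases, therefore, $\mathbb EY(h)\le K$. By Markov's inequality, $\mathbb E_{h\sim P}Y(h)\le K/\delta$ with probability at least $1-\delta$. On this event, the change of measure inequality shows that each summand $e^{f(h)}$ of $Y(h)$ satisfies

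$$\forall Q,\qquad\mathbb E_{h\sim Q}f(h)\le m\varepsilon_Q.\tag{14}$$

**Proof of (i).** By joint convexity of $\mathrm{kl}$, the first summand gives the coefficient $\chi^*$. If $n\ge25$, the second gives $16J$. If $n<25$, then (9) gives $\chi^*\le J+m/30<J+\frac56\chi^*$, so the minimum equals $\chi^*$.

**Proof of (ii).** Let $x=\sqrt{av_Q/(2\varepsilon_Q)}$, so that the claimed bound is $(2x+c+D)\varepsilon_Q$. Let $j$ be the integer with $x+c<jD\le x+c+D$. Then $j\ge5$.

If $j\le\sqrt n$, use (14) with $\lambda=\pm1/(jD)$, together with (13) and $\mathbb E_Q[R(1-R)]\le v_Q$. This gives

$$|\hat e_Q-e_Q|\le jD\varepsilon_Q+\frac{av_Q}{2(jD-c)}\le(2x+c+D)\varepsilon_Q.$$

If $j>\sqrt n$, use (i), Pinsker's inequality and $2m\varepsilon_Q\ge2\ln2>1$. This gives

$$|\hat e_Q-e_Q|\le\sqrt{\chi^*\varepsilon_Q/2}\le\chi^*\sqrt n\,\varepsilon_Q\le jD\varepsilon_Q,$$

which again suffices. ∎

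**Establishing the bound.** By Lemma 3 and the reduction above, (13) holds with $a=\theta$ and $c=150D^{5/2}$. So Lemma 4 gives (5) and the first two entries of (4).

For the third entry, let $x=\sqrt{\varepsilon_Q/v_Q}$ and $t=|\hat e_Q-e_Q|$. If $300D^2x\ge1$, that entry exceeds $D\ge\chi^*$ and there is nothing to prove. Otherwise, (5) and $\theta\le D$ give

$$\frac{t^2}{2v_Q\varepsilon_Q}\le\big(\sqrt\theta+107D^{5/2}x\big)^2\le\theta+253D^3x\le2D.$$

In particular $t/v_Q\le2x\sqrt D\le1/150$. By Lemma 7,

$$\mathrm{kl}(\hat e_Q\|e_Q)\le\frac{t^2}{2(v_Q-t)}\le\frac{\theta+253D^3x}{1-2x\sqrt D}\,\varepsilon_Q\le(\theta+300D^3x)\,\varepsilon_Q.\qquad∎$$

### 3.5 Proof of Theorem 3

Fix a Bernoulli family satisfying (L), and put $\sigma^2=\tau mv$. For $\lambda>0$, let $s=\lambda D$. Let $\mathbb P_\lambda$ have density $e^{\lambda S-F(\lambda)}$, with expectation $\mathbb E_\lambda$ and $L^2$ norm $\|\cdot\|_\lambda$. Then $F'(\lambda)$ and $F''(\lambda)$ are the mean and variance of $S$ under $\mathbb P_\lambda$. Define

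$$T_i=S_{N_i},\qquad W_i=X_ie^{-\lambda T_i}.$$

Since $e^{\lambda S}W_i=X_ie^{\lambda(S-T_i)}$, condition (L) implies

$$\mathbb E_\lambda[W_if]=0\qquad\text{for every function }f\text{ of }(L_j)_{j\notin N_i}.\tag{15}$$

The tilted law need not satisfy (L). However, it is a mixture of laws that satisfy (L) outside a random set of vertices. This lets us apply the definition of $\tau$ after tilting.

**Lemma 5.** *We have $\|\sum_iW_i\|_\lambda\le e^s\sigma$. Moreover, $\|\sum_{i\in A}W_i\|_\lambda^2\le e^{2s}v\sum_{i\in A}d_i$ for every $A\subseteq[m]$.*

*Proof.* Draw $L$ from $\mathbb P_\lambda$. Form a set $B$ by including each $k$ with $L_k=1$ independently with probability $1-e^{-\lambda}$. The joint probability of $L=\ell$ and $B=b$ is proportional to

$$\mathbb P(L=\ell)\,(e^\lambda-1)^{|b|}\,\mathbb I\{\ell_k=1\text{ for all }k\in b\}.$$

So, given $B=b$, the vector $L$ has its original law conditioned on $L_k=1$ for all $k\in b$.

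Next form a set $U$ by including each $i$ with $N_i\cap B=\emptyset$ independently with probability $e^{-\lambda p(D-|N_i|)}$. Given $L$, the probability that $N_i\cap B=\emptyset$ is $e^{-\lambda T_i-\lambda p|N_i|}$. The probability that $i\in U$ is therefore $e^{-\lambda T_i-sp}$, and

$$\sum_{i\in A}W_i=e^{sp}\,\mathbb E_\lambda[S_{A\cap U}\mid L].\tag{16}$$

Now condition on $(B,U)$. Given $B$, the set $U$ is independent of $L$. For $i\in U$, the event $\{L_k=1\text{ for all }k\in B\}$ involves only variables outside $N_i$. So $L_i$ is still Bernoulli with mean $p$, and is still independent of $(L_j)_{j\notin N_i}$.

Completing $(L_i)_{i\in U}$ with fresh independent Bernoulli variables of mean $p$ thus gives a family satisfying (L). By the definition of $\tau$ and by (3),

$$\mathbb E_\lambda[S_U^2\mid B,U]\le\sigma^2,\qquad\mathbb E_\lambda[S_{A\cap U}^2\mid B,U]\le v\sum_{i\in A}d_i.$$

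Both claims follow from (16) and Jensen's inequality. ∎

The next step is a Cramér-Rao argument. If $F'$ were too large at one point, Lemma 5 would force it to grow so fast that it became infinite.

**Lemma 6.** *For $0<\gamma\le1/2$ and $|\lambda|<\gamma/(2D)$,*

$$F(\lambda)\le\frac{(1+\gamma)^2\,\tau mv\lambda^2}{2(1-2D|\lambda|/\gamma)}.$$

*Proof.* Throughout, $0<s=\lambda D\le1/4$.

**Neighborhood sums.** Since $|T_k|\le D$, we have $|X_k-W_k|\le(e^s-1)|T_k|/D$. Put $y_i=\|T_i\|_\lambda$. Lemma 5 and the triangle inequality give

$$y_i\le e^s\Big(v\sum_{k\in N_i}d_k\Big)^{1/2}+\frac{e^s-1}D\sum_{k\in N_i}y_k.$$

The symmetric matrix $(\mathbb I\{k\in N_i\})_{i,k}$ has operator norm at most $D$. Taking Euclidean norms yields $|y|\le e^s\sqrt{vDm\theta}+(e^s-1)|y|$. Since $\theta\le\pi\tau/2$,

$$\sum_i\mathbb E_\lambda T_i^2\le\frac\pi2\,\frac{e^{2s}}{(2-e^s)^2}\,D\sigma^2.\tag{17}$$

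**A differential inequality.** For $|z|\le s$, we have $|1-(1+z)e^{-z}|\le e^sz^2/2$. Hence

$$X_i\le W_i+\lambda W_iT_i+\tfrac12e^s\lambda^2T_i^2.$$

By (15), $\mathbb E_\lambda W_i=0$ and $\mathbb E_\lambda[W_i(S-T_i)]=0$. The Cauchy-Schwarz inequality and Lemma 5 then give

$$\sum_i\mathbb E_\lambda[W_iT_i]=\mathbb E_\lambda\Big[(S-\mathbb E_\lambda S)\sum_iW_i\Big]\le e^s\sigma\sqrt{F''(\lambda)}.$$

For $s\le1/4$ we have $\frac\pi4e^{3s}(2-e^s)^{-2}<\frac{10}3$. With (17), we obtain

$$F'(\lambda)\le\lambda e^s\sigma\sqrt{F''(\lambda)}+\tfrac{10}3\lambda^2D\sigma^2.$$

In terms of $g(s)=DF'(s/D)/\sigma^2$, this reads

$$g(s)\le se^s\sqrt{g'(s)}+\tfrac{10}3s^2.\tag{18}$$

**Comparison.** On $(0,\gamma/2)$, let $G(s)=(1+\gamma)^2s/(1-2s/\gamma)$. Then $\sqrt{G'(s)}=(1+\gamma)/(1-2s/\gamma)$. On this interval, $e^s\le1+0.57\gamma$ and $s(1-2s/\gamma)\le\gamma/8$. Therefore

$$(1+\gamma)^2-(1+\gamma)e^s\ge0.43\gamma>\tfrac{10}3s(1-2s/\gamma).$$

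Multiplying by $s/(1-2s/\gamma)$ gives

$$G(s)>se^s\sqrt{G'(s)}+\tfrac{10}3s^2.\tag{19}$$

Suppose that $g(s_0)>G(s_0)$ for some $s_0\in(0,\gamma/2)$. The function $g$ is smooth and bounded, whereas $G\to\infty$ at $\gamma/2$. So there is a first $s_1\in(s_0,\gamma/2)$ with $g(s_1)=G(s_1)$, and at that point $g'(s_1)\le G'(s_1)$. This contradicts (18) and (19).

Hence $g\le G$, that is, $F'(\lambda)\le(1+\gamma)^2\sigma^2\lambda/(1-2D\lambda/\gamma)$. Integrating from $0$ proves the lemma. ∎

**Establishing the bound.** By Lemma 6 and the Bernoulli reduction, (13) holds with $a=(1+\gamma)^2\tau$ and $c=2D/\gamma\ge4D$. Lemma 4 gives (6) for all $\gamma$ on the same event as (4) and (5).

For small $\eta$, take $\gamma=\eta^{1/4}$. Since $1\le\tau\le D$, the deviation $t=|\hat e_Q-e_Q|$ satisfies $t\le(1+O(\eta^{1/4}))\sqrt{2\tau v_Q\varepsilon_Q}$ and $t/v_Q=O(\sqrt\eta)$. Lemma 7 then gives (7). ∎

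### 3.6 Proof of Theorem 4

Any Bernoulli family is the sequence of 0-1 losses of the constant classifier $+1$ on examples with labels $1-2L_i$. It therefore suffices to construct Bernoulli families.

**Proof of (a).** Let $0<p\le\beta=1/(2m)$. Let $k(A)$ be the number of connected components of the subgraph induced by $A$, and put

$$f(A)=\beta^{|A|-k(A)}p^{\alpha(A)},\qquad f(\emptyset)=1.$$

Adding a vertex with no neighbor in $A$ multiplies $f(A)$ by $p$. Adding any other vertex multiplies it by at most $\beta$. Hence

$$\sum_{B\supseteq A}(-1)^{|B\setminus A|}f(B)\ge f(A)\big(2-(1+\beta)^m\big)>0.$$

Take the left-hand side as the probability that $\{i:L_i=1\}=A$. By Möbius inversion, this defines a distribution with $\mathbb E\prod_{i\in A}L_i=f(A)$. Its marginals have mean $p$. It satisfies (L), because $f(A\cup\{i\})=pf(A)$ whenever $A\cap N_i=\emptyset$, and monomials span all functions of binary variables.

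Choose $A$ with $|A|=\rho\,\alpha(A)$, set $\delta=f(A)/2$, and let $p\to0$. Then $m\varepsilon_Q\sim\alpha(A)\ln(1/p)$. With probability at least $2\delta$ we have $\hat e_Q\ge|A|/m$, and then $m\,\mathrm{kl}(\hat e_Q\|p)\ge(1-o(1))|A|\ln(1/p)$. This proves (a).

**Proof of (b).** We first show that every Bernoulli family satisfying (L) has

$$F(\lambda)\ge\tfrac12\lambda^2\operatorname{Var}(S)-13D^2m|\lambda|^3\qquad\text{for }|\lambda|\le1/(4D).\tag{20}$$

Let $V=\sum_j\sum_{k\in N_j}X_jX_k$, so that $\mathbb EV=\operatorname{Var}(S)$. Let $V_i$ be obtained from $V$ by deleting the terms with an index in $N_i$. There are at most $2D^2$ such terms. By (L),

$$\frac d{d\lambda}\mathbb E[\Xi(\lambda X)V]=\sum_i\mathbb E\big[X_i\,\Xi_{[m]\setminus N_i}(\lambda X)\,(V-V_i)\big].$$

Each $\Xi_A(\lambda X)$ is positive with mean one, so this derivative is at most $2D^2m$ in absolute value. Thus $\mathbb E[\Xi(\lambda X)V]\ge\operatorname{Var}(S)-2D^2m|\lambda|$. By Lemma 8,

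$$e^{\lambda S}\ge\Xi(\lambda X)\exp\big(\lambda^2V/2-12D^2m|\lambda|^3\big).$$

Jensen's inequality under the density $\Xi(\lambda X)$ now gives (20).

Next, for each $m$, choose a family satisfying (L) with $p\le1/2$ and $\operatorname{Var}(S)\ge(1-1/m)\tau mv$. We arrange that $p$ is not too small. If $p<1/\ln m$, replace the family by the coordinatewise maximum of $k$ independent copies, choosing $k$ so that $p'=1-(1-p)^k$ lies in $[1/\ln m,2/\ln m]$. This preserves (L). Each entry $u$ of the covariance matrix becomes

$$\big((1-p)^2+u\big)^k-(1-p)^{2k}\ge k(1-p)^{2k-2}u,$$

while $p'(1-p')\le kv$. So the ratio $\operatorname{Var}(S)/(mv)$ is multiplied by at least $(1-p')^2=1-o(1)$.

We may thus assume that $v\ge1/(2\ln m)$ and $\operatorname{Var}(S)\sim\sigma^2=\tau mv$. For fixed $y\in\mathbb R$, the number $\lambda=ym^{1/4}/\sigma$ is $O(m^{-1/4}\sqrt{\ln m})$. By (20), and by Lemma 6 with $\gamma$ arbitrarily small, $F(\lambda)/\sqrt m\to y^2/2$. The Gärtner-Ellis theorem (Appendix) gives, for each $x>0$,

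$$\ln\mathbb P(S\ge x\sigma m^{1/4})\sim-x^2\sqrt m/2.$$

Choose $x$ with $2c<x^2<2$. For large $m$, this event has probability greater than $\delta$. Since $\sigma m^{-3/4}=o(v)$, on this event

$$\mathrm{kl}(\hat e_Q\|p)\ge(1-o(1))\frac{x^2\sigma^2}{2vm^{3/2}}=(1-o(1))\frac{x^2\tau}{2\sqrt m}.$$

As $\varepsilon_Q\sim m^{-1/2}$, this proves (b).

**Proof of (c).** Let $\ell$ be odd and $k=2^{\ell-1}$. Take as vertices the $k$ vectors of odd weight in $\mathbb F_2^\ell$, and join distinct $x,y$ when $x\cdot y=1$. The all-ones vector is adjacent to every other vertex, so $D=k$.

The matrix $H_{xy}=-(-1)^{x\cdot y}$ equals $1$ on the diagonal and on the edges. It is a submatrix of a Hadamard matrix of order $2k$, so its norm is at most $\sqrt{2k}$. For every matrix $C$ in Definition 2, $\sum_{x,y}C_{xy}=\operatorname{tr}(HC)\le k\sqrt{2k}$. Hence $\theta\le\sqrt{2k}$.

Let $\xi$ be uniform on $\mathbb F_2^\ell$, and put $L_x=x\cdot\xi$. The translation $\xi\mapsto\xi+x$ flips $L_x$ and fixes $L_y$ for all $y\notin N_x$. So (L) holds with $p=1/2$.

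Take $N$ disjoint independent copies, which leaves $D$ and $\theta$ unchanged, and set $\delta=2^{-\ell N-1}$. With probability at least $2\delta$, all losses vanish, and then $|\hat e_Q-e_Q|=1/2$. As $N\to\infty$, we have $\varepsilon_Q\to\ln(2k)/k$. Letting then $k\to\infty$, the right-hand side in (c) tends to $1/3$. ∎

## 4 Applications

The parameters $\chi^*,\rho,\theta,\tau$ and $D$ are unchanged when a graph is replaced by disjoint copies of itself. Each fixed graph below therefore gives arbitrarily large samples of bounded degree.

### 4.1 IID Data, Blocks and Bipartite Ranking

Suppose that the vertices can be partitioned into cliques of sizes $k_1,k_2,\dots$. Giving each clique a single Bernoulli value, independently across cliques, shows that $\tau\ge\sum_jk_j^2/m$.

The empty graph has a partition into cliques of size $\chi^*$. So do the independent-block graph and the bipartite ranking graph of Ralaivola et al. (2010). For these graphs $\rho=\tau=\chi^*$, and Theorem 4 shows that their coefficient cannot be lowered using the graph alone.

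Those authors also note that a single edge raises $\chi^*$ from $1$ to $2$, and address this by discarding data. For that graph $\tau=\theta=1+2/m$, so our bounds remove the factor $2$ from the leading term on the full sample.

### 4.2 Pentagons

For the 5-cycle, $\chi^*=5/2$ and $\theta=\sqrt5$ (Lovász, 1979). We show that $\tau=2$, so the exact coefficient can lie strictly below the Lovász number.

Let $a$ be the number of ones. Let $b$ and $b'$ count the adjacent and non-adjacent pairs of ones, so that $b+b'=\binom a2$. For $a=0,\dots,5$, the largest values of $b$ are $0,0,1,2,3,5$. Hence $2b\le a+b'$. Under (L), $\mathbb Eb'=5p^2$, and so

$$\operatorname{Var}(S)=5v+2\mathbb Eb-10p^2\le10v.$$

For equality, choose one of the two constant vectors uniformly with probability $3/8$. Otherwise choose uniformly one of the ten arcs of two or three vertices as the set of ones. Then $p=1/2$, $\mathbb Eb'=5/4$, and $2b=a+b'$ always. By rotation invariance, non-adjacent variables are uncorrelated. By invariance under $L\mapsto1-L$, centered third moments vanish. Each variable is therefore independent of the pair of its non-neighbors, which is (L).

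### 4.3 Triangle-Free and Random Regular Graphs

Suppose that vertex $i$ has degree at most $\Delta$ and lies in no triangle. For any matrix $C$ in Definition 2, the Gram vectors of the neighbors of $i$ are orthonormal. Bessel's inequality gives $\sum_{j\ne i}C_{ij}^2\le1$, and so $\sum_jC_{ij}\le1+\sqrt\Delta$. Taking $\gamma=1/2$ in (6) yields the following.

**Theorem 5 (Triangle-Free PAC-Bayes Bound).** *Assume (L) for a triangle-free graph of maximum degree $\Delta$. For every prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\forall Q,\qquad|\hat e_Q-e_Q|\le\frac32\sqrt{2(1+\sqrt\Delta)\,v_Q\varepsilon_Q}+5(\Delta+1)\,\varepsilon_Q.$$

Consider now a random $\Delta$-regular graph, with $\Delta$ large and fixed. With probability tending to one, only $o(m)$ vertices lie in triangles, and the independence number is at most $2m\ln\Delta/\Delta$ (Bollobás, 1981). Therefore

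$$\tau\le\theta\le1+\sqrt\Delta+o(1),\qquad\chi^*\ge\frac{\Delta}{2\ln\Delta}.$$

The bound (6) is then of smaller order than the chromatic deviation $\sqrt{\chi^*v_Q\varepsilon_Q}$ as soon as $\varepsilon_Q\ll v_Q/(\Delta\ln\Delta)$.

### 4.4 Hadamard Graphs

Let $k\ge4$ be a power of two, and join two vectors of $\{-1,1\}^k$ when they are orthogonal. The matrix $M_{xy}=\langle x,y\rangle^2/k$ vanishes on the edges. It is the Gram matrix of the matrices $xx^\top/\sqrt k$, each of which has inner product $1$ with the unit-norm matrix $I/\sqrt k$. So $M\succeq\mathbf 1\mathbf 1^\top$, and Lemma 1 gives $\theta\le k$.

The rows of the Sylvester-Hadamard matrix form a group under coordinatewise multiplication. Its cosets partition the vertices into cliques of size $k$, so $\tau=\theta=k$.

Frankl and Rödl (1987) proved that the independence number is at most $(2-c)^k$ for an absolute constant $c>0$. Hence $\chi^*$ is exponential in $k$. On disjoint copies of this graph, the exact large-sample coefficient is $k=O(\ln\chi^*)$, under (W) as well as under (L).

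### 4.5 Graphs of Bounded Hall Ratio

Dvořák et al. (2020) constructed graphs with $\rho\le18$ and arbitrarily large $\chi^*$. On these graphs the coefficient in (1) is unbounded. The coefficient in (4) is bounded by an absolute constant, with no condition on the degree, the risk or the posterior.

## 5 Conclusion

The fractional chromatic number is not the intrinsic price of graph dependence in the PAC-Bayes-kl bound. The best uniform coefficient is the Hall ratio, up to a logarithm of that ratio. For large locally dependent samples of bounded degree, the best coefficient is exactly the variance ratio $\tau$.

Three questions remain open. We do not know whether the factor $\ln2\rho$ is necessary. Under (W) alone, we locate the large-sample coefficient only between $\tau$ and $\theta\le\pi\tau/2$, and we do not claim that the power of $D$ in (5) is optimal. Finally, Ralaivola et al. also give a variant with a separate posterior on each element of a cover, and we have not considered an analogue of it.

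## 6 Appendix

### 6.1 Technical Lemmas

**Lemma 7.** *Let $0<p<1$. For $0\le t\le1-p$,*

$$\frac{t\ln(1+t/p)}{2(1-p)}\le\mathrm{kl}(p+t\|p)\le\frac{t\ln(1+t/p)}{1-p}.$$

*For $|t|<v=p(1-p)$,*

$$\frac{t^2}{2(v+|t|)}\le\mathrm{kl}(p+t\|p)\le\frac{t^2}{2(v-|t|)}.$$

*Proof.* By Taylor's formula,

$$\mathrm{kl}(p+t\|p)=t^2\int_0^1\frac{(1-u)\,du}{(p+ut)(1-p-ut)}.$$

For the first claim, use $(1-u)(1-p)\le1-p-ut\le1-p$. The upper bound follows at once. The lower bound follows from Chebyshev's integral inequality for the decreasing functions $1-u$ and $1/(p+ut)$. For the second claim, the denominator differs from $v$ by at most $|t|$. ∎

**Lemma 8.** *Let $z\in\mathbb R^m$ satisfy $|z_i|\le1/(4D)$ for all $i$. Then $\Xi_A(z)>0$ for every $A\subseteq[m]$, and*

$$|\ln\Xi(z)-q(z)|\le12D^2\sum_i|z_i|^3.$$

*Proof.* If $\sum_j|y_j|\le\beta\le1/2$, the degree-$k$ part of the power series of $\prod_j(1+y_j)^{-1}$ is at most $\beta^k$ in absolute value. Hence

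$$\Big|\prod_j(1+y_j)^{-1}-1\Big|\le2\beta,\qquad\Big|\prod_j(1+y_j)^{-1}-1+\sum_jy_j\Big|\le2\beta^2.\tag{21}$$

Write $j\sim i$ for adjacency, and put $b_i=\sum_{j\sim i}|z_j|\le1/4$. For $i\in A$, let $u_{A,i}=\Xi_A/\Xi_{A\setminus\{i\}}-1$. We prove by induction on $|A|$ that $\Xi_A>0$ and

$$|u_{A,i}-z_i|\le4|z_i|b_i,\qquad\text{so that}\qquad|u_{A,i}|\le2|z_i|\le\tfrac12.\tag{22}$$

We have $\Xi_\emptyset=1$ and $\Xi_A=\Xi_{A\setminus\{i\}}+z_i\Xi_{A\setminus N_i}$. Removing the neighbors of $i$ one at a time gives

$$u_{A,i}=z_i\prod_{j\in A,\ j\sim i}(1+u_{A_j,j})^{-1}$$

for suitable sets $A_j\subseteq A\setminus\{i\}$. The induction hypothesis and (21) with $\beta=2b_i$ yield (22), and hence $\Xi_A>0$.

Put $u_i=u_{[i],i}$, so that $\ln\Xi=\sum_i\ln(1+u_i)$. By (21) and (22),

$$\Big|u_i-z_i+z_i\sum_{j\sim i,\ j<i}z_j\Big|\le|z_i|\Big(8b_i^2+4\sum_{j\sim i}|z_j|b_j\Big),$$

and

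$$\big|\ln(1+u_i)-u_i+\tfrac12z_i^2\big|\le\tfrac23|u_i|^3+\tfrac12|u_i^2-z_i^2|\le\tfrac{16}3|z_i|^3+6z_i^2b_i.$$

Sum over $i$, using $\sum_i|z_i|\sum_{j\sim i}|z_j|b_j=\sum_j|z_j|b_j^2$. This gives

$$|\ln\Xi-q|\le12\sum_i|z_i|(b_i+|z_i|)^2=12\sum_i\sum_{j,k\in N_i}|z_iz_jz_k|.$$

Finally, $3|z_iz_jz_k|\le|z_i|^3+|z_j|^3+|z_k|^3$, and each vertex appears at most $D^2$ times in each of the three positions. ∎

### 6.2 Quoted Results

**Change of measure.** For distributions $P,Q$ and a measurable $f$ bounded below, $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$.

**Maurer's inequality.** If $\hat p$ is the average of $k\ge1$ IID variables in $[0,1]$ with mean $p$, then $\mathbb Ee^{k\,\mathrm{kl}(\hat p\|p)}\le2\sqrt k$. See Maurer (2004) for $k\ge8$, and Germain et al. (2015) for all $k$.

**Gärtner-Ellis theorem, Gaussian case** (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $b_m\to\infty$ and $b_m^{-1}\ln\mathbb Ee^{b_myY_m}\to y^2/2$ for every real $y$. Then $b_m^{-1}\ln\mathbb P(Y_m\ge x)\to-x^2/2$ for every $x>0$.
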